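# On the Optimal Rate of Tractable Large Margin Learning with Unequal Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In large margin classification, fast rates of convergence are usually proved for global minimizers of nonconvex cost functions. The semisupervised theory of Wang, Shen and Pan (2009) is of this kind, but it has an unusual hypothesis: the candidate class must capture the Bayes rule at every misclassification cost. This article asks what that hypothesis is worth computationally. Suppose that the Bayes rule is linear with margin $\gamma$ at each cost in a grid of spacing $1/m$, where $m=\infty$ means every cost. We show that, for small $\gamma$, the best regret attainable with $n$ labels and polynomially many statistical queries is $\min\{1,(m^{-1}+n^{-1/3})/\gamma\}$, up to logarithmic factors. A nearly linear time bracketing algorithm attains this rate. The lower bound holds under bounded label noise and with any polynomial amount of unlabeled data. Thus, when the hypothesis holds at all costs and the noise is bounded, regret $\varepsilon$ takes about $(\gamma\varepsilon)^{-3}$ labels, against $\gamma^{-2}\varepsilon^{-1}$ for exhaustive search.

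**Keywords:** calibration, information-computation gap, probability estimation, statistical queries, weighted classification

## 1. Introduction

A nonconvex margin loss can approximate the classification error closely, which makes it accurate but hard to minimize. The resulting theory concerns a global minimizer, whereas algorithms deliver a local one. It is therefore important to know which rates survive when computation is limited.

Suppose that $n$ labeled observations are drawn from the law $P$ of $(X,Y)$, together with $n_u$ unlabeled copies of $X$, and let $p(x)=P(Y=1|X=x)$. Wang, Shen and Pan (2009) build a loss for unlabeled data from an estimate of $p$. They obtain the estimate by bracketing $p(x)$ with weighted $\psi$-learning classifiers, trained on a grid of costs of spacing $1/m$. For this reason their Assumption A requires the candidate class to approximate the Bayes rule at *every* cost. They use it only to control approximation error. We ask whether it also makes learning tractable, at how many costs it must hold for this, and what rate is then attainable.

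Two lines of earlier work bear on the question. The first assumes a linear Bayes rule at cost $1/2$ alone. If the noise rate is at most $\eta$, error $\eta+\varepsilon$ is attainable in polynomial time (Diakonikolas, Gouleakis and Tzamos, 2019), and $\tilde O((\gamma\varepsilon)^{-2})$ labels suffice (Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024). Approaching the Bayes error is hard for statistical queries (Chen et al., 2020; Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022), even with a margin (Diakonikolas, Kane, Ren and Sun, 2022).

The second line assumes that the Bayes boundaries at all costs are parallel. It includes monotone single-index models (Kalai, 2004; Kakade et al., 2011) and constant label noise. For the latter, Diakonikolas et al. (2023) give an efficient method using $\tilde O((\gamma\varepsilon)^{-2})$ labels and a statistical query lower bound of $\tilde\Omega(\gamma^{-1/2}\varepsilon^{-2})$.

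This article treats linear boundaries that need not be parallel, at any number of costs. We show that the optimal tractable regret is

$$\mathcal R=\min\Big\{1,\ \frac1\gamma\Big(\frac1m+\frac1{n^{1/3}}\Big)\Big\},\tag{1}$$

up to logarithmic factors. Three conclusions follow. First, regret $\varepsilon$ requires the assumption at about $1/(\gamma\varepsilon)$ costs, even if only cost $1/2$ is of interest. Second, when the assumption holds at all costs, the tractable rate is $n^{-1/3}$, which is slower than the rate $n^{-1/2}$ of global $\psi$-learning without any noise condition. Third, neither bounded noise nor unlabeled data improve (1).

The upper bound is a short combination of known ideas, credited in Section 2.3. The main contribution is the lower bound, which matches it in each of $\gamma$, $m$ and $n$. The lower bound is unconditional, but it concerns two restricted models of computation, defined in Section 3.2.

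The rest of the article has four sections. Section 2 states the assumptions and the bracketing rule. Section 3 gives the algorithm and the models of computation. Section 4 develops the lower bound, and Section 5 summarizes. Proofs are collected in the appendices.

## 2. Methodology

This section formulates the assumption on unequal costs and derives the inequality on which the algorithm rests.

### 2.1 Classification with Unequal Costs

Let $X\in\mathbb R^d$ with $\|X\|\le1$, and code the labels as $Y\in\{0,1\}$. Let $\mathcal F=\{x\mapsto\langle w,x\rangle:\|w\|\le1\}$; a constant coordinate supplies an intercept. At cost $\pi$, a missed positive is charged $1-\pi$ and a false positive is charged $\pi$. The regret of a classifier $h$ relative to the Bayes rule is

$$e_\pi(h)=E\big[|p(X)-\pi|\,I\big(h(X)\ne I(p(X)>\pi)\big)\big].$$

In particular, $e_{.5}$ is half the usual excess error. Put $\Pi_m=\{1/m,\dots,(m-1)/m\}$ for $m\ge2$, and $\Pi_\infty=(0,1)$.

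**Assumption A$(m,\gamma)$.** (Margin) For each $\pi\in\Pi_m$ there is $f_\pi\in\mathcal F$ with $|f_\pi(X)|\ge\gamma$ and $(p(X)-\pi)f_\pi(X)\ge0$ almost surely.

For $m=\infty$, this is Assumption A of Wang, Shen and Pan (2009) with zero approximation error and approximants of norm at most $1/\gamma$. To accommodate continuous $p$, we also use a weaker version, indexed by $r\ge1$.

**Assumption A$_r(m,\gamma)$.** (Soft margin) For each $\pi\in\Pi_m$ there is $f_\pi\in\mathcal F$ with $(p(X)-\pi)f_\pi(X)\ge\gamma|p(X)-\pi|^r$ almost surely.

Assumption A implies A$_r$ for every $r$. For an example with nonparallel boundaries, let $p(x)=\langle a,x\rangle/\langle b,x\rangle$, where $\|a\|,\|b\|\le1$ and $\langle b,X\rangle\ge2\gamma$. Then A$_2(\infty,\gamma)$ holds with $f_\pi(x)=\langle a-\pi b,x\rangle/2$.

### 2.2 Construction of Bracketing Weights

Choose costs $\pi_1<\dots<\pi_L$ in $\Pi_m$, and let $\Delta$ be the largest gap in the sequence $0,\pi_1,\dots,\pi_L,1$. Given $f_1,\dots,f_L\in\mathcal F$ and an input $x$, define a probability vector $\alpha(x)$ as follows. If $f_1(x)\le0$, set $\alpha_1=1$. Otherwise, if $f_L(x)>0$, set $\alpha_L=1$. In the remaining case, bisection finds $l$ with $f_l(x)>0\ge f_{l+1}(x)$. Put all the weight on $l$ and $l+1$, so that $\alpha_lf_l(x)+\alpha_{l+1}f_{l+1}(x)=0$.

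**Lemma 1** *(Bracketing) For $\|x\|\le1$ and both values of $y$,*

$$\sum_{l=1}^L\alpha_l(x)(y-\pi_l)f_l(x)\le\Delta.$$

Replace each $f_l$ in this sum by $f_{\pi_l}$, keeping the weights. Under A$_r$, the conditional mean of the new sum is at least $\gamma\sum_l\alpha_l(x)|p(x)-\pi_l|^r$. For fixed weights the sum is linear in the classifiers, so an online linear method can close the difference between the two sums.

### 2.3 Connection with Calibration

Reading a probability from the signs of weighted classifiers is the method of Wang, Shen and Liu (2008). Here the bracket also determines which classifiers are trained on an observation. Mixing two adjacent forecasts at a sign change is the calibration device of Foster (1999). Our version is a form of swap multicalibration against linear functions; see Luo, Senapati and Sharan (2025). The principle that removing such conditional correlations can recover $p$ appears in Kalai (2004) and Globus-Harris et al. (2023).

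Multicalibration has a cubic sample complexity (Collina et al., 2026). Statistically, good decisions at all costs need only a quadratic one (Okoroafor, Kleinberg and Kim, 2025; Gibbs and Tibshirani, 2025). One might therefore expect the cube root in (1) to be an artifact of calibrating. Theorem 4 shows that it is not.

## 3. Computation

This section gives the algorithm and then specifies the learners with which it is compared.

### 3.1 Iterative Scheme

Let $n\ge8$. For finite $m$, use as costs the multiples of $\lceil mn^{-1/3}\rceil/m$ in $(0,1)$. For $m=\infty$, use $\pi_l=l/(L+1)$ with $L=\lfloor n^{1/3}\rfloor$. In either case, $1\le L\le n^{1/3}$ and $\Delta\le m^{-1}+n^{-1/3}$.

**Algorithm 1:** (Bracketing with coupled classifiers)

*Step 1.* (Initialization) Set $w_1=\dots=w_L=0$ and $\eta=\sqrt{L/n}$.

*Step 2.* (Iteration) For $i=1,\dots,n$, let $\alpha^{(i)}(\cdot)$ be the weights defined by the current functions $f_l=\langle w_l,\cdot\rangle$. Replace each $w_l$ by the projection onto the unit ball of
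$$w_l+\eta\,\alpha_l^{(i)}(x_i)(y_i-\pi_l)x_i.$$

*Step 3.* (Output) Return $\hat p(x)=n^{-1}\sum_{i=1}^n\sum_{l=1}^L\alpha_l^{(i)}(x)\pi_l$.

At most two vectors change in each iteration. Training takes $O(nd\log n)$ operations, and so does evaluating $\hat p(x)$. Only inner products are needed, so the next result also holds for any kernel bounded by one.

**Theorem 2** *(Upper bound) Under Assumption A$_r(m,\gamma)$,*

$$E|\hat p(X)-p(X)|^r\le\frac1\gamma\Big(\frac1m+\frac2{n^{1/3}}\Big).\tag{2}$$

*When $r=1$, the right side also bounds $E\sup_\pi e_\pi(I(\hat p>\pi))$.*

### 3.2 Models of Tractable Learning

A *statistical query learner* (Kearns, 1998) adaptively submits functions $\phi(x,y)\in[0,1]$. Write $P\phi$ for the mean of $\phi$. With $n$ labels, the learner receives an arbitrary number within

$$\max\Big\{1/n,\ \sqrt{P\phi\,(1-P\phi)/n}\Big\}\tag{3}$$

of $P\phi$. This is the oracle VSTAT$(n)$ of Feldman et al. (2017). If $\phi$ does not depend on $y$, we replace $n$ by $n+n_u$ in (3).

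**Corollary 3** *A statistical query learner with $O(dn^{4/3})$ queries satisfies Theorem 2 up to an absolute constant factor.*

The errors in (3) are adversarial, so this learner cannot pool many weak effects of unknown sign, as a real algorithm might. We therefore consider a second model, in the spirit of Ben-David and Dichterman (1998) and Steinhardt, Valiant and Wager (2016).

A *$B$-bit learner* works with the actual $n+n_u$ observations. It repeatedly selects an observation and asks an arbitrary yes-or-no question about it. It may adapt, revisit observations and compute without limit, but it asks at most $B$ questions about each observation. Both kinds of learner may be randomized and may output any classifier.

## 4. Statistical Learning Theory

This section shows that both terms in (2) are necessary, and exhibits the distributions responsible.

### 4.1 Lower Bound

**Theorem 4** *(Lower bound) There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge8$, $n_u\ge0$, $2\le m\le\infty$ and $0<\gamma<1$, and let $k$ be an integer with*

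$$C_0\log\frac{n+n_u}{\gamma}\le k\le\gamma^{-1/5}.$$

*There is a dimension $d\le C_0k^5n^{1/3}$ in which the following holds. Take any statistical query learner making at most $2^{k/4}$ queries, or any $(k/4)$-bit learner. For some distribution satisfying A$(m,\gamma)$ and $|p(X)-1/2|\ge1/4$, and some valid oracle in the first model, its output $\hat h$ satisfies*

$$e_{.5}(\hat h)\ge c_0k^{-6}\,\mathcal R$$

*with probability at least $0.9$.*

**Corollary 5** *(Optimality) Let $\log^6n\le1/\gamma\le n$, and let $n_u$ be polynomial in $n$. Among statistical query learners making polynomially many queries in $n$ and $d$, each of the following equals $\mathcal R$ up to a factor $O(\log^6n)$:*

*(i) the optimal worst-case expected regret $e_{.5}$ under A$(m,\gamma)$, with or without the condition $|p-1/2|\ge1/4$;*

*(ii) the optimal worst-case risk $E|\hat p(X)-p(X)|^r$ under A$_r(m,\gamma)$, for any fixed $r\ge1$.*

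With unrestricted computation, the assumption at cost $1/2$ alone gives much more. The global minimizer of the empirical $\psi$-loss over $\|w\|\le1/\gamma$ has regret $O(1/(\gamma\sqrt n))$, by the Rademacher bounds of Bartlett and Mendelson (2002). If $|p-1/2|\ge1/4$, random projection followed by empirical risk minimization gives $O(\log^2n/(\gamma^2n))$; see Arriaga and Vempala (2006) and Massart and Nédélec (2006). For instance, with $\gamma=n^{-1/4}$, $m=\infty$ and bounded noise, exhaustive search achieves $n^{-1/2}$ while the tractable rate is $n^{-1/12}$, up to logarithms.

### 4.2 Theoretical Example

We now construct the distributions in Theorem 4. Hiding a direction by matching Gaussian moments follows Diakonikolas, Kane and Stewart (2017). The use of duality to match moments follows Diakonikolas et al. (2021), and the polynomial feature map follows Diakonikolas and Kane (2022).

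The new difficulty is that the moments cannot all be hidden when $m=\infty$, since Algorithm 1 succeeds. We split the population into groups and use two hidden directions in each. One is common to all groups and carries the Bayes boundary. The other is private to the group. The low-order moments will depend only on the private direction, and only weakly.

Put

$$\lambda=\frac1{20\sqrt k},\qquad\delta=C_1k^4\gamma,$$

where $C_1\ge4$ is an absolute constant fixed in Appendix B. For $C_0$ large, $\delta\le\lambda/16$.

For functions on $\mathbb R$, write $g\equiv g'$ if $g-g'$ is orthogonal, under $N(0,1)$, to all polynomials of degree less than $k$. For functions of two variables, use independent normals and polynomials of degree less than $k$ in each variable. Call a function on $\mathbb R$ *outer* if it vanishes on $(-\lambda,\lambda)$.

Let $a_+$ be the density, relative to $N(0,1)$, of that law conditioned on $[\delta,2\delta]$. Put $a_-(t)=a_+(-t)$. For $v\in[1/8,1/4]$, put $a=va_++(1-v)a_-$.

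**Lemma 6** *(Moment matching) There are outer functions $\omega\equiv1$, $b\equiv a$ and $\sigma\equiv a_+-a_-$ such that, on $|t|\ge\lambda$,*

$$|\omega-1|\le1/5,\qquad|b|\le6\sqrt k,\qquad|\sigma|\le36k\delta.$$

Given $0<\beta\le1/16$, set

$$\rho=\frac1{30\sqrt k},\qquad\theta=\min\Big\{\frac{\rho}{12\sqrt k},\frac{\rho\beta}{18k\delta}\Big\},\qquad\mu=\rho\omega-\frac{\theta v(1-v)}\beta\,\sigma.\tag{4}$$

Define

$$q_v(t,s)=\big(\theta a(t)+\mu(t)\big)a(s)+\omega(t)\omega(s)-\big(\theta b(t)+\mu(t)\big)b(s),\tag{5}$$

and, where $q_v$ is nonzero,

$$p_v(t,s)=\begin{cases}1,&\delta\le t\le2\delta,\\0,&\delta\le-t\le2\delta,\\v+\beta I(|s|<\lambda),&|t|\ge\lambda.\end{cases}$$

Finally, let $p'_v(s)=v+\beta\rho\,b(s)$.

**Lemma 7** *(Cancellation) We have $0\le q_v\le\gamma^{-2}$ and $|p'_v-v|\le\beta/5$. Moreover,*

$$q_v(t,s)\equiv1,\qquad p_v(t,s)\,q_v(t,s)\equiv p'_v(s).$$

In particular, $q_v$ is a probability density relative to the standard normal law on $\mathbb R^2$.

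The points with $|t|\le2\delta$ have mass $\theta$ and noiseless labels. They create a correlation of order $\theta\delta$ between the label and $t$. This is cancelled by the other points in the slab $|s|\le2\delta$, whose label probability is raised by $\beta$ and whose distribution in $t$ is tilted. The last term of (5) then conceals the tilt from unlabeled data. What remains is a dependence of order $\beta$ on $s$, which takes about $\beta^{-2}$ labels per group to detect. There is room for about $1/\beta$ groups, and this produces the exponent three.

To assemble $M$ groups, let $N=2^{13}k$ and $v_j=1/8+(j-1)\beta$. Draw directions $\xi,\zeta_1,\dots,\zeta_M$ independently and uniformly from the unit sphere of $\mathbb R^N$. Let $J$ be uniform on $\{1,\dots,M\}$. For $G,Z\in\mathbb R^N$, write $t=\langle\xi,G\rangle$ and $s=\langle\zeta_J,Z\rangle$. We use three laws for $(J,G,Z,Y)$.

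- Under $P^\circ$, given $J=j$, the pair $(G,Z)$ has density $q_{v_j}(t,s)$ relative to the standard normal law, and $Y$ has conditional mean $p_{v_j}(t,s)$.
- Under $P'$, given $J=j$, the pair $(G,Z)$ is standard normal, and $Y$ has conditional mean $p'_{v_j}(s)$.
- The data distribution $P$ is $P^\circ$ conditioned on $\|G\|^2\le4N$ and $\|Z\|^2\le4N$.

The learner observes $X=\Phi/(\sqrt k(1+4N)^2)$, with $\Phi$ given by one of two designs.

**Design I** ($m\le n^{1/3}$). Take $M=1$, $\beta=1/(8m)$ and $\Phi=(1,G)^{\otimes2}$. Thus $Z$ is withheld.

**Design II** ($m>n^{1/3}$). Let $M$ be the least power of two with $M^3\ge8nk$, and let $\beta=1/(8M)$. Let $u_j\in\{0,1\}^{2M-1}$ indicate the path from the root to leaf $j$ in the complete binary tree with $M$ leaves. Take
$$\Phi=u_J\otimes(1,G)^{\otimes2}\otimes(1,Z)^{\otimes2}.$$

In both designs $p(X)\in\{0,1\}\cup[1/8,1/4]$, and (4) gives

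$$\theta\ge c\,k^{-6}\,\mathcal R\tag{6}$$

for an absolute constant $c>0$. Appendix B verifies that Design II satisfies A$(\infty,\gamma)$. It also shows that Design I has a linear Bayes rule with margin $\gamma$ at every cost outside a single interval of length $1/(8m)$.

## 5. Summary

This article determines the computational value of assuming large margin linear Bayes rules at many costs. The assumption makes the Bayes error approachable in polynomial time. For statistical query learners the optimal rate is (1), which is polynomially slower than that of global minimization, and unlabeled data do not improve it.

Theorem 4 does not cover every polynomial time algorithm, and a reduction from a standard cryptographic assumption remains open. In addition, Design II uses a dimension that grows with $n$, so the optimal rate in fixed dimension is a separate question.

## Appendix A. Technical Proofs

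**Proof of Lemma 1:** In the first case the sum is $(y-\pi_1)f_1(x)\le\pi_1$. In the second it is $(y-\pi_L)f_L(x)\le1-\pi_L$. In the third it equals $\alpha_lf_l(x)(\pi_{l+1}-\pi_l)$. Each is at most $\Delta$. ∎

**Proof of Theorem 2:** Write $f_{\pi_l}=\langle w_l^*,\cdot\rangle$. Let $w_l^{(i)}$ be the iterate before observation $i$, and put $\nabla_{il}=\alpha_l^{(i)}(x_i)(y_i-\pi_l)x_i$. Projection onto the ball does not increase the distance to $w_l^*$, so

$$2\eta\langle w_l^*-w_l^{(i)},\nabla_{il}\rangle\le\|w_l^{(i)}-w_l^*\|^2-\|w_l^{(i+1)}-w_l^*\|^2+\eta^2\|\nabla_{il}\|^2.$$

Summing, as in Zinkevich (2003), and using $\sum_l\|\nabla_{il}\|\le1$, we get

$$\frac1n\sum_{i,l}\langle w_l^*-w_l^{(i)},\nabla_{il}\rangle\le\frac L{2\eta n}+\frac\eta2=\sqrt{L/n}.\tag{7}$$

By Lemma 1, $\sum_l\langle w_l^{(i)},\nabla_{il}\rangle\le\Delta$. The function $\alpha^{(i)}$ depends only on earlier observations. Taking expectations and applying A$_r$ therefore gives, for an independent $X$,

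$$\frac\gamma n\sum_{i,l}E\,\alpha_l^{(i)}(X)|p(X)-\pi_l|^r\le\Delta+\sqrt{L/n}\le m^{-1}+2n^{-1/3}.$$

Jensen's inequality yields (2). Finally, $|p-\pi|\le|\hat p-p|$ wherever $I(\hat p>\pi)\ne I(p>\pi)$, which proves the last claim. ∎

**Proof of Corollary 3:** We use the mean estimation method of Feldman, Guzmán and Vempala (2017). It rests on Kashin's theorem (see Lyubarskii and Vershynin, 2010): for an absolute constant $C$, there is a $d\times2d$ matrix $V$ with orthonormal rows such that every $x$ in the unit ball equals $V\kappa(x)$ with $\|\kappa(x)\|_\infty\le C/\sqrt d$.

In iteration $i$, for each $l$, query the positive and negative parts of each coordinate of $\alpha_l^{(i)}(x)(y-\pi_l)\kappa(x)\sqrt d/C$. Each query has mean at most $\nu_l=E\alpha_l^{(i)}(X)$. Rescaling the answers and applying $V$ estimates

$$\bar\nabla_{il}=E[\alpha_l^{(i)}(X)(Y-\pi_l)X]$$

with Euclidean error $O(1/n+\sqrt{\nu_l/n})$. Since $\sum_l\nu_l=1$, these errors sum over $l$ to $O(\sqrt{L/n})$.

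Run Algorithm 1 with the estimates in place of $\nabla_{il}$. Their norms sum over $l$ to $O(1)$, so (7) holds for them up to a constant factor. By the error bound it also holds for $\bar\nabla_{il}$, up to a constant factor. The rest of the preceding proof is unchanged. The number of queries is $4dLn$. ∎

**Proof of Lemma 6:** Let $\varphi$ be the standard normal density, and let $\mathcal U$ consist of the products of $\varphi$ with polynomials of degree less than $k$. Norms in this proof refer to Lebesgue measure.

The space $\mathcal U$ is spanned by the eigenfunctions of $-d^2/dt^2+t^2$ with eigenvalues $1,3,\dots,2k-1$. Differentiation raises the degree by one. Hence, for $u\in\mathcal U$,

$$\|u'\|_2^2\le(2k-1)\|u\|_2^2,\qquad\|u''\|_2^2\le(2k+1)\|u'\|_2^2.$$

It follows that $\|u\|_\infty^2\le\|u\|_2\|u'\|_2\le\sqrt{2k}\,\|u\|_\infty\|u\|_1$. Thus $\|u\|_\infty\le\sqrt{2k}\|u\|_1$ and $\|u\|_2^2\le\sqrt{2k}\|u\|_1^2$. Likewise,

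$$\|u'\|_\infty^2\le\|u'\|_2\|u''\|_2\le\sqrt{2k+1}\,(2k-1)\|u\|_2^2\le4k^2\|u\|_1^2.$$

Put $\|u\|_{\rm out}=\int_{|t|\ge\lambda}|u|$. Since $2\lambda\sqrt{2k}<0.15$, we have $\|u\|_{\rm out}\ge0.85\|u\|_1$. Therefore

$$\|u\|_\infty\le2\sqrt k\,\|u\|_{\rm out},\qquad\|u'\|_\infty\le3k\|u\|_{\rm out}.$$

As $\varphi\ge1/3$ on $[-\lambda,\lambda]$, we have $a_\pm\le3/\delta$ and $\int a_\pm\,dt\le3$. Also $|u(t)-u(-t)|\le4\delta\|u'\|_\infty$ on the support of $a_+$. Consequently the three linear functionals

$$u\mapsto\int_{-\lambda}^\lambda u,\qquad u\mapsto\int au,\qquad u\mapsto\int(a_+-a_-)u$$

have norms at most $1/5$, $6\sqrt k$ and $36k\delta$ with respect to $\|\cdot\|_{\rm out}$. By the Hahn–Banach theorem, each is represented by a function on $\{|t|\ge\lambda\}$ with the same bound. Take these functions as $\omega-1$, $b$ and $\sigma$ on that set. ∎

**Proof of Lemma 7:** By (4) and Lemma 6, both $|\theta v(1-v)\sigma/\beta|$ and $|\theta b|$ are at most $\rho/2$. Hence $0.3\rho\le\mu\le1.7\rho$ on $|t|\ge\lambda$, and the first term of (5) is nonnegative.

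The other two terms vanish unless $|t|,|s|\ge\lambda$. There $\omega(t)\omega(s)\ge0.64$, while the last term is at most $2.2\rho\cdot6\sqrt k=0.44$ in absolute value. Thus $0\le q_v\le(3/\delta+1)(3/\delta)+2\le\gamma^{-2}$. The bound on $p'_v$ follows from $\rho|b|\le1/5$.

Since $a\equiv b$, the first and last terms of (5) cancel under $\equiv$, leaving $q_v\equiv\omega(t)\omega(s)\equiv1$. The definition of $p_v$ gives

$$(p_v-v)q_v=\big[\theta v(1-v)(a_+-a_-)(t)+\beta\mu(t)\big]a(s)\equiv\beta\rho\,\omega(t)a(s)\equiv\beta\rho\,b(s).$$

Adding $vq_v\equiv v$ completes the proof. ∎

**Proof of Theorem 4:** By taking $C_0$ large, we may assume that $k$ exceeds any given constant and that $n+n_u$, $M$, $1/\gamma$ and $1/\theta$ are at most $2^{k/20}$. Fix the learner's random seed. We prove that the regret is at least $\theta/20$ with probability $0.9$ over the directions and the data. Averaging over the seed and selecting the directions then proves the theorem, by (6) and Appendix B.

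Regard functions of $(X,Y)$ as functions of $(J,G,Z,Y)$, extending queries, questions and classifiers by zero for $\|X\|>1$. Since $q_v\le\gamma^{-2}$ and $\Pr(\chi_N^2>4N)\le e^{-N/2}$, the total variation distance between $P$ and $P^\circ$ is at most $2^{-k}$.

Let a subscript $j$ denote conditioning on $J=j$. For given directions, call a $[0,1]$-valued function $\phi$ *blind* if $|P_j^\circ\phi-P'_j\phi|\le2^{-k}$ for every $j$. A blind function satisfies

$$|P\phi-P'\phi|\le2^{1-k}.\tag{8}$$

**Step 1:** We show that, for each fixed $\phi$ and $j$,

$$\Pr_{\xi,\zeta_j}\big(|P^\circ_j\phi-P'_j\phi|>2^{-k}\big)\le2^{-3k}.\tag{9}$$

Work in $L_2$ of the product of the standard normal law of $(G,Z)$ and counting measure on $Y$. Let $D$ be the difference of the densities of $P_j^\circ$ and $P_j'$. Then $\|D\|^2\le2\gamma^{-4}$ and $\|\phi\|^2\le2$.

For each $y$, expand $D$ in orthonormal Hermite polynomials of $(t,s)$, with coefficients $D_{y,i,l}$. By Lemma 7, these vanish when both $i<k$ and $l<k$. Let $\tilde D$ be the same function built from independent directions $\tilde\xi,\tilde\zeta_j$. The covariance identity for Hermite polynomials gives

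$$\langle D,\tilde D\rangle=\sum_{y,i,l}D_{y,i,l}^2\,\langle\xi,\tilde\xi\rangle^i\langle\zeta_j,\tilde\zeta_j\rangle^l.$$

Its square is therefore at most $\|D\|^4(\langle\xi,\tilde\xi\rangle^{2k}+\langle\zeta_j,\tilde\zeta_j\rangle^{2k})$. Moreover,

$$E\langle\xi,\tilde\xi\rangle^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{N+2i}\le(2k/N)^k=2^{-12k}.$$

By the Cauchy–Schwarz inequality,

$$E\langle\phi,D\rangle^2=\langle\phi\otimes\phi,E(D\otimes D)\rangle\le\|\phi\|^2\big(E\langle D,\tilde D\rangle^2\big)^{1/2}\le6\gamma^{-4}2^{-6k}\le2^{-5k}.$$

Markov's inequality gives (9).

**Step 2:** Suppose that the error indicator $I(h(X)\ne Y)$ is blind. Since $p'_v<1/2$, the error of $h$ under $P'$ is at least $P'(Y=1)$. By Lemma 7, this equals $P^\circ(Y=1)$. Under $P^\circ$, the rule $I(\delta\le t\le2\delta)$ has error

$$P^\circ(Y=1)-\theta Ev_J\le P^\circ(Y=1)-\theta/8.$$

By (8), $2e_{.5}(h)\ge\theta/8-3\cdot2^{-k}\ge\theta/10$. It remains to show that the learner's output has a blind error indicator with probability at least $0.9$.

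**Step 3:** Consider a statistical query learner. Let $P_0$ be the average of $P'$ over the directions. The oracle returns $P_0\phi$ whenever this is a valid answer, and $P\phi$ otherwise. Consider the run in which every answer is $P_0\phi$. Its queries and output do not depend on the directions.

If a query $\phi$ does not depend on $Y$, or if Design I is used, then $P'\phi=P_0\phi$. By (8), the answer is valid whenever $\phi$ is blind.

For a general query in Design II, put $\nu=P_0\phi$ and $\nu_j=P_{0,j}\phi$. Replacing $\phi$ by $1-\phi$ if necessary, assume $\nu\le1/2$. The variables $P'_j\phi$ are independent, since each depends only on $\zeta_j$, and their means are $\nu_j$.

Under $P_0$, each label has conditional probability at least $1/16$. Hence, within group $j$, $E[\phi(X,0)+\phi(X,1)]\le16\nu_j$. Since $|p'_v-v|\le\beta/5$, the variable $P'_j\phi$ ranges over an interval of length at most $8\beta\nu_j=\nu_j/M$. Hoeffding's inequality and $\sum_j\nu_j^2\le M\nu$ give

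$$\Pr\Big(|P'\phi-\nu|>\tfrac14\sqrt{\nu/n}\Big)\le2\exp\Big(-\frac{M^3}{8n}\Big)\le2e^{-k}.$$

Outside this event, a blind query satisfies $|P\phi-\nu|\le\frac1{4n}+\frac14\sqrt{\nu/n}$. If $\nu\le9/n$, this is at most $1/n$. Otherwise it is at most $\frac13\sqrt{\nu/n}\le\nu/9$, which implies $P\phi(1-P\phi)\ge\nu/9$. In both cases the answer $\nu$ meets (3).

Thus all the answers are valid, and the output's error indicator is blind, except with probability at most

$$(2^{k/4}+1)(M2^{-3k}+2e^{-k})\le0.1.$$

**Step 4:** Consider a $(k/4)$-bit learner. The samples that produce a given transcript form a product set $\prod_{i=1}^{n+n_u}A_i$. Call a pair consisting of the directions and a transcript *good* if

- the indicators of all the $A_i$, and the output's error indicator, are blind, and
- $P'(A_i)\ge2^{-k/2}$ for every $i$.

We first show that the pair is usually good when the data come from $P'$. Fix the directions and all observations except the $i$th. As that observation varies, at most $2^{k/4}$ transcripts occur, each with conditional probability $P'(A_i)$. Hence $P'(A_i)<2^{-k/2}$ with probability at most $2^{-k/4}$.

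Next fix $j$. Compare the joint law of the directions and data with the law in which labels in group $j$ are independent Bernoulli$(v_j)$ variables. Under the latter law the data are independent of $(\xi,\zeta_j)$, so (9) holds even for a function chosen from the data. The likelihood ratio of the former law to the latter has second moment at most

$$\Big(1+\frac{\beta^2}{25Mv_j(1-v_j)}\Big)^n\le\exp(n\beta^2/M),$$

which is at most $2$ in Design II. By the Cauchy–Schwarz inequality, a data-dependent function violates the blindness condition for group $j$ with probability at most $(2\cdot2^{-3k})^{1/2}\le2^{-k}$. In Design I the observed data under $P'$ are already independent of the directions, so the same bound holds. A union bound shows that the pair is good with probability at least $0.95$ under $P'$.

For a good pair, (8) gives

$$\prod_iP(A_i)\ge(1-2^{1-k/2})^{n+n_u}\prod_iP'(A_i)\ge0.95\prod_iP'(A_i).$$

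Sum over good transcripts and integrate over the directions. The pair is then good with probability at least $0.95^2>0.9$ under $P$, and Step 2 completes the proof. ∎

**Proof of Corollary 5:** The upper bounds follow from Corollary 3 and the trivial bound $1$. For the lower bounds, apply Theorem 4 with $k=\lceil C\log n\rceil$, where $C$ is large relative to the degrees of the polynomials. For large $n$ we have $k\le\gamma^{-1/5}$ and $d\le n$, and the number of queries is at most $2^{k/4}$. This proves (i).

The same distributions satisfy A$_r$. Since $|p-1/2|\ge1/4$, every estimate satisfies
$$E|\hat p(X)-p(X)|^r\ge4^{1-r}E\,e_{.5}(I(\hat p>1/2)),$$
which proves (ii). ∎

## Appendix B. Verification of Assumption A in Section 4.2

In both designs, $\|\Phi\|\le\sqrt{\log_2(2M)}\,(1+4N)^2\le\sqrt k(1+4N)^2$, so $\|X\|\le1$. The dimension is at most $2M(N+1)^4=O(k^5n^{1/3})$. For each cost we use a function of the form

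$$F_\pi=\frac\lambda2\,t+t^2\chi_\pi.$$

### B.1 Design I

The interval $(1/8,1/8+\beta)$ lies between consecutive multiples of $1/(8m)$, so it contains no element of $\Pi_m$. Take $\chi_\pi=1$ for $\pi\le1/8$, and $\chi_\pi=-1$ for $\pi\ge1/8+\beta$. On $|t|\ge\lambda$ we have $p(X)\in[1/8,1/8+\beta]$, and hence $(p-\pi)\chi_\pi\ge0$.

### B.2 Design II

Let $j_*$ satisfy $v_{j_*}\le\pi<v_{j_*+1}$, with $j_*=0$ if $\pi<1/8$ and $j_*=M+1$ if $\pi\ge1/4$. With $\operatorname{sign}(0)=0$, take

$$\chi_\pi=\operatorname{sign}(J-j_*)+I(J=j_*)\Big(2-\frac{4s^2}{\lambda^2}\Big).$$

Almost surely, either $|s|\le2\delta\le\lambda/8$ or $|s|\ge\lambda$. On $|t|\ge\lambda$, $p(X)$ equals $v_{J+1}$ in the first case and $v_J$ in the second. Thus, on that set, $\chi_\pi\ge1$ when $p>\pi$ and $\chi_\pi\le-1$ otherwise.

The constant $1$ is the root coordinate of $u_J$. For $1\le j_*\le M$, the indicator $I(J=j_*)$ is a leaf coordinate, and $\operatorname{sign}(J-j_*)$ is a signed sum of the $\log_2M$ coordinates at the siblings of nodes on the path to $j_*$. Hence $F_\pi$ is linear in $\Phi$.

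### B.3 The Margin

In either design, the coefficient vector of $F_\pi$ with respect to $\Phi$ has norm at most

$$\lambda/2+\sqrt k+2+4/\lambda^2=O(k).$$

Thus $f_\pi=F_\pi/(Ck^{7/2})$ belongs to $\mathcal F$ for an absolute constant $C\ge1$.

If $|t|\ge\lambda$, then $F_\pi$ has the sign of $\chi_\pi$ and $|F_\pi|\ge\lambda^2/2$. If $\delta\le|t|\le2\delta$, then $|s|\le2\delta$ by (5), so $|\chi_\pi|\le2$ and $|t^2\chi_\pi|\le\lambda|t|/4$. In this case $F_\pi$ has the sign of $t$, which is the sign of $p-\pi$, and $|F_\pi|\ge\lambda\delta/4$.

Therefore $(p-\pi)f_\pi\ge0$ and $|f_\pi|\ge\delta/(80Ck^4)$ almost surely. The choice $C_1=80C$ makes this margin equal to $\gamma$.

## References

R. Arriaga and S. Vempala. An algorithmic theory of learning: robust concepts and random projection. *Mach. Learn.*, 63:161-182, 2006.

P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.*, 3:463-482, 2002.

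S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *J. Comput. Syst. Sci.*, 56:277-298, 1998.

G. Chandrasekaran, V. Kontonis, K. Stavropoulos and K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. In *NeurIPS*, 2024.

S. Chen, F. Koehler, A. Moitra and M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. In *NeurIPS*, 2020.

N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. Preprint, 2026.

I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang and N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *COLT*, 2023.

I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

I. Diakonikolas and D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *COLT*, 2022.

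I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

I. Diakonikolas, D. Kane, L. Ren and Y. Sun. SQ lower bounds for learning single neurons with Massart noise. In *NeurIPS*, 2022.

I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

I. Diakonikolas and N. Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. In *NeurIPS*, 2024.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64(2), 2017.

V. Feldman, C. Guzmán and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. In *SODA*, 2017.

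D. Foster. A proof of calibration via Blackwell's approachability theorem. *Games Econom. Behav.*, 29:73-78, 1999.

I. Gibbs and R. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

I. Globus-Harris, D. Harrison, M. Kearns, A. Roth and J. Sorrell. Multicalibration as boosting for regression. In *ICML*, 2023.

S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In *NIPS*, 2011.

A. Kalai. Learning monotonic linear functions. In *COLT*, 2004.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45:983-1006, 1998.

H. Luo, S. Senapati and V. Sharan. Improved bounds for swap multicalibration and swap omniprediction. In *NeurIPS*, 2025.

Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 56:3491-3501, 2010.

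P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34:2326-2366, 2006.

R. Nasser and S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. In *COLT*, 2022.

P. Okoroafor, R. Kleinberg and M. Kim. Near-optimal algorithms for omniprediction. In *FOCS*, 2025.

J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. In *COLT*, 2016.

J. Wang, X. Shen and Y. Liu. Probability estimation for large margin classifiers. *Biometrika*, 95:149-167, 2008.

J. Wang, X. Shen and W. Pan. On efficient large margin semisupervised learning: method and theory. *J. Mach. Learn. Res.*, 10:719-742, 2009.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
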